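# The random walk as its own preconditioner: local online learning of the Fiedler vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** A walker explores an unknown connected graph on $n$ nodes and sees one row of the Laplacian per step. Its transition law may depend on the current estimate of the Fiedler vector. Abdullah, Hayel, Reiffers-Masson and Chonavel gave a stochastic approximation scheme for this setting, with a convergence theorem but no rate. We give a different algorithm that also uses only local operations on $O(1)$ real numbers per node, in exact arithmetic. It converges almost surely whenever every node is visited infinitely often. Under uniform or Gibbs sampling, it reaches error $\epsilon$ with probability $1-\epsilon$ within
$$O\big(t_{\rm cov}\,\log^3 n\;\gamma^{-1/2}\log^4(2/\gamma)\,\log(n/\epsilon)\big)$$
steps, where $t_{\rm cov}$ is the cover time and $\gamma$ is the relative gap above the Fiedler value. The condition number of the Laplacian does not appear. A similar bound, with an explicit distortion factor, holds for every irreducible scheme that is continuous in the estimate and has known stationary weights. On a family of graphs with $\gamma\ge1/2$, no algorithm driven by the uniform walk reaches a small fixed error faster, up to powers of $\log n$.

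## I. Introduction

The Fiedler value of a network measures its connectivity, and the Fiedler vector locates its bottlenecks. When the network can only be crawled, both must be learned from the neighborhoods that a walker happens to see. This problem was studied in [RCH21] and [AHRC23]. Theorem 1 of [AHRC23] states that a stochastic approximation of the Rayleigh quotient flow converges to the Fiedler vector. It assumes a simple Fiedler value, an irreducible and aperiodic exploration with known stationary law, and bounded Lipschitz solutions of a Poisson equation. The convergence time is left there as an open question.

Several neighboring results give rates. For Oja's algorithm driven by an uncontrolled reversible chain, Kumar and Sarkar [KS23] obtain a squared error of order $1/k$ after $k$ steps. Self-repellent walks reduce the asymptotic variance of stochastic approximation, but the rate stays polynomial [HDE24]. Interacting walkers can also approximate the Fiedler vector [DE20].

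Exponential rates under Markovian sampling are known for strongly convex problems [SSXY18, Eve23], and they degrade with the condition number. The same happens if one assembles products with the Laplacian row by row and runs the Lanczos or Chebyshev iteration. The classical bound [Saa11] then asks for about $\sqrt{\lambda_n/(\lambda_3-\lambda_2)}\,\log(n/\epsilon)$ products, each of which uses all $n$ rows.

The known remedy is preconditioning. Streaming sparsification [KL13], combined with inverse iteration as in [ST14] and Chebyshev acceleration, needs a number of covers comparable to ours, under any exploration. However, it stores a weighted subgraph and solves linear systems in it centrally. To our knowledge, such a bound was not known for an algorithm that, like that of [AHRC23], stores no edges and works only around the walker.

**Contributions:** We give such an algorithm, and strengthen the guarantee of [AHRC23] in two ways.

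- Convergence needs only that every node be visited infinitely often. It needs no Markov property, aperiodicity, Poisson equation or simple eigenvalue.
- For irreducible schemes with known stationary weights, and with bounded cover time and distortion, convergence is exponential with an explicit finite-time bound. This covers all three samplers of [AHRC23].

The second point requires a new update rule, because the original recursion cannot have error $o(1/k)$ (Section II-A).

The new ingredient is a Laplacian solver in which the walker carries one discounted sum, and the discount factor is lowered gradually from 1 to 0. The implicit solution is then a martingale whose expected energy grows by only a constant factor over all scales.

The other ingredients have earlier sources. Path sums for linear systems go back to [FL50], and their reuse along one trajectory is analyzed in [SS96]. Residual correction of Monte Carlo estimates is due to Halton [Hal62]; see also [GM05]. Geometric sequences of scales or shifts appear in [PS14, KLM+14]. Our outer loop is an inexact inverse iteration [KN03] with Chebyshev momentum [Saa11, XHD+18].

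Section II sets up the model. Section III contains the algorithm, the main theorem and its proof. Section IV treats the three samplers, Section V gives an example and a lower bound, and Section VI concludes.

## II. Model

Let $G=(V,E)$ be a connected simple graph with $m$ edges and a known number $n\ge3$ of nodes. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, orthonormal eigenvectors $v_l$, and pseudoinverse $L^\dagger$. We exclude the complete graph, in which every nonzero vector of $\mathbf 1^\perp$ is a Fiedler vector.

Write $\lambda^*=\lambda_2$. Let $F$ be its eigenspace and $\Pi$ the orthogonal projection onto $F$. If $\lambda'$ is the smallest eigenvalue above $\lambda^*$, the *relative gap* is
$$\gamma=1-\lambda^*/\lambda'.$$
We write $\|u\|_L^2=u^TLu$ and use the standard bounds
$$n^{-2}\le\lambda_2\le\lambda_n\le n. \tag{1}$$
The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

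### A. Rayleigh quotient

For nonzero $x\perp\mathbf 1$, let $R(x)=x^TLx/\|x\|^2$. Its minimum is $\lambda^*$. In node coordinates, the recursion of [AHRC23] at a visit to node $i$ is
$$x_{k+1}\ \propto\ x_k-\frac{(Lx_k)(i)}{k\,\Gamma(i)}\Big(e_i-\frac1n\mathbf 1-x_k(i)\,x_k\Big), \tag{2}$$
where $\Gamma$ is the stationary law and $\|x_k\|=1$. Up to a common shift and rescaling, it changes only coordinate $i$.

Suppose that $\lambda^*$ is simple. At $x_k=\pm v_2$, the increment in (2) is orthogonal to $x_k$ and has norm at least
$$k^{-1}\lambda^*|v_2(i)|\,\big(1-1/n-v_2(i)^2\big)^{1/2}.$$
This is positive for some $i$, since $v_2$ has at least two nonzero entries and $1-1/n>1/2$. If that node is visited infinitely often and $\operatorname{dist}(x_k,F)\to0$, then infinitely many steps turn $x_k$ by at least a fixed multiple of $1/k$. Hence the error of (2) is not $o(1/k)$.

### B. Exploration and local operations

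The walker starts at a node $Y_0=o$. At step $k$ it sees the neighbors of $Y_k$. Each node holds $O(1)$ numbers, and so does the walker. The walker may read the numbers at $Y_k$ and its neighbors, and change those at $Y_k$. Arithmetic is exact.

The estimate held after step $k$ is a unit vector $x_k\perp\mathbf 1$. An *exploration scheme* is a measurable family of transition matrices $\pi_x$, and under it $Y_{k+1}$ is drawn from $\pi_{x_k}(Y_k,\cdot)$.

An *excursion* is the path between two successive visits to $o$. A *sweep* starts at $o$ and ends at the first return to $o$ by which it has visited every node. A stamp at each node and a counter detect this moment. In $O(1)$ sweeps the walker can multiply a stored vector by $L$, form a linear combination or an inner product, or draw a Gaussian vector.

Our algorithm changes its estimate only between sweeps. Under an exploration scheme, each sweep therefore uses a single transition matrix.

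### C. Space reduction

Let $P$ be an irreducible transition matrix on $V$ with stationary law $\Gamma$. Its time reversal is $P^*(i,j)=\Gamma(j)P(j,i)/\Gamma(i)$. With $\langle u,w\rangle_\Gamma=\sum_i\Gamma(i)u(i)w(i)$, define
$$\mathcal E(u,w)=\langle u,(I-P)w\rangle_\Gamma,\qquad \mathcal E(u)=\mathcal E(u,u)=\tfrac12\sum_{i,j}\Gamma(i)P(i,j)\big(u(i)-u(j)\big)^2 .$$

We remove the constant vectors by grounding $o$. Let $\mathcal V=\{u:u(o)=0\}$, and define $Q:\mathcal V\to\mathcal V$ by $(Qu)(i)=(P^*u)(i)$ for $i\ne o$. By irreducibility, $I-\beta Q$ is invertible for $0\le\beta\le1$. For $u\in\mathcal V$ we have $\mathcal E(u)=\langle u,(I-Q)u\rangle_\Gamma$.

The *distortion* $\chi(P)$ is the least $\chi$ such that, for some $a>0$ and all $u,w\in\mathbb R^V$,
$$a\|u\|_L^2\le\mathcal E(u),\qquad \mathcal E(u,w)^2\le a\chi\,\mathcal E(u)\,\|w\|_L^2 . \tag{3}$$
Taking $u=w$ shows that $\chi(P)\ge1$. It is finite because $\mathcal E(u,w)$ vanishes when either argument is constant, and both quadratic forms are positive definite modulo constants.

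Suppose that $P$ is reversible and moves along the edges of $G$, possibly with holding. If its conductances $\Gamma(i)P(i,j)$, for $ij\in E$, lie in $[c_{\min},c_{\max}]$, then the Cauchy–Schwarz inequality gives
$$\chi(P)\le c_{\max}/c_{\min}. \tag{4}$$

## III. Multiscale Monte Carlo based algorithm

The algorithm consists of five nested procedures. In them, $\Gamma$ is the stationary law of the current transition matrix.

**Record$(r,\beta)$**, for $r\in\mathcal V$ and $0<\beta\le1$. Perform one sweep. The walker carries a number $z$, which is set to $0$ whenever it is at $o$. On arriving at $i\ne o$, it does two things in order:

1. If no earlier excursion of this sweep has visited $i$, it writes $Z(i):=z$, overwriting any previous value.
2. It sets $z:=r(i)+\beta z$.

The output is $Z$, with $Z(o)=0$.

**Direction$(f)$**, for $f\perp\mathbf 1$. Perform one idle sweep, and let $\tau$ be its length. Set
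$$\Lambda=\log(8\tau),\quad S=1+\lceil5\Lambda^2\rceil,\quad \alpha_0=0,\quad \alpha_s=\exp\Big(-\Lambda\frac{S-s}{S-1}\Big)\quad(1\le s\le S).$$
Let $r_0(o)=0$ and $r_0(i)=f(i)/\Gamma(i)$ for $i\neq o$. For $0\le s<S$, put
$$r_{s+1}=r_s+(\alpha_{s+1}-\alpha_s)\,\mathrm{Record}(r_s,1-\alpha_s). \tag{5}$$
The output is $r_S$.

**Solve$(b,\zeta)$**, for $b\perp\mathbf 1$. Start with $y=0$, and let $f=b-Ly$ always denote the current residual. A *line search along $d$* adds $(d^Tf/\|d\|_L^2)\,d$ to $y$, or does nothing if $\|d\|_L=0$. While $\|f\|>\zeta n^{-3/2}\|b\|$, perform an *iteration*: a line search along $\mathrm{Direction}(f)$, then a line search along the new residual. The output is $y$ minus its mean.

**Filter$(x,K)$**, for nonzero $x\perp\mathbf 1$. Let $\zeta=1/(120K^2n^3)$, $y_{-1}=0$ and $y_0=x$. For $0\le s<K$, put
$$y_{s+1}=2y_s-y_{s-1}+2\,\mathrm{Solve}\big(R(x)y_s-Ly_s,\ \zeta\big). \tag{6}$$
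The output is $y_K/\|y_K\|$, or $x$ if $y_K=0$.

**Round$(K)$.** Draw a fresh uniform unit vector $\xi\perp\mathbf 1$. Iterate $\mathrm{Filter}(\cdot,K)$ exactly $J=\lceil40\log(nK)\rceil$ times, once starting from $\xi$ and once from a copy of the current estimate. Among the two results and the current estimate, one with the least $R$ becomes the new estimate. Choose its sign so that its inner product with the old estimate is nonnegative.

The algorithm runs in stages $t=1,2,\dots$. Stage $t$ performs $\mathrm{Round}(2^j)$ for each $j\ge1$ such that $j^42^j$ divides $t$.

Only $O(1)$ vectors are stored at any time. Apart from bookkeeping between sweeps, a visit to $i$ costs $O(\deg i)$ operations. No bound on the gap, cover time or distortion is supplied to the algorithm.

We use the following conditions on an exploration scheme.

1. **Irreducibility:** every $\pi_x$ is irreducible.
2. **Local weights:** at node $i$, the stationary probability $\Gamma_x(i)$ can be evaluated up to a factor independent of $i$. That factor cancels in the line search.
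3. **Uniformity:** both $\chi=\sup_x\chi(\pi_x)$ and $t_{\rm cov}$ are finite. Here $t_{\rm cov}$ is the supremum, over $x$ and the starting node, of the mean time that $\pi_x$ takes to visit all nodes.

If $\pi_x$ is continuous in $x$, then condition 1 implies condition 3 by compactness.

**Theorem 1.** *Let $G$ be connected and not complete. Run the algorithm from any unit vector $x_0\perp\mathbf 1$.*

*(a) Let the exploration depend arbitrarily on the past, and let any positive weights be used in place of $\Gamma$. Almost surely on the event that every node is visited infinitely often,*
$$\operatorname{dist}(x_k,F)\to0\quad\text{and}\quad R(x_k)\downarrow\lambda^*.$$
*If $\lambda^*$ is simple, $x_k$ then converges to $v_2$ or to $-v_2$. Under condition 1, that event has probability one.*

*(b) Under conditions 1–3, put*
$$\Theta=\chi\;t_{\rm cov}\,(\log t_{\rm cov})^3\;\gamma^{-1/2}\log^4(2/\gamma).$$
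*For every $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,*
$$\operatorname{dist}(x_k,F)\le\epsilon\quad\text{for all }k\ge C\,\Theta\log(n/\epsilon).$$
*In particular, $\limsup_k k^{-1}\log\operatorname{dist}(x_k,F)\le-1/(C\Theta)$ almost surely.*

*Proof.* Steps 1–3 analyze the solver. Steps 4 and 5 analyze the outer loop, using only a deterministic guarantee of the solver. Step 6 counts the moves of the walker.

In the probabilistic statements of Steps 1–3, the transition matrix $P$ is fixed and irreducible, and we condition on the past at the start of the procedure. Let $\tau_o$ be the hitting time of $o$, and let $H=\max_i\mathbb E_i\tau_o$ for the chain $P$.

**(Step 1) One recording sweep.** Let $Z=\mathrm{Record}(r,\beta)$ and $u=(I-\beta Q)^{-1}r$. We claim that
$$\mathbb EZ=Qu,\qquad \mathbb E\|Z-Qu\|_\Gamma^2\le2\min\Big\{H,\frac1{1-\beta}\Big\}\,\mathcal E(u), \tag{7}$$
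with the convention $1/0=\infty$.

Fix $i\ne o$. The final value of $Z(i)$ is written at the last visit to $i$ within the first excursion that visits $i$. That excursion has the law of an excursion conditioned to visit $i$.

Take a path $o=p_0,p_1,\dots,p_t=i$ with $p_s\ne o$ for $s\ge1$. The probability that an excursion follows this path and makes no further visit to $i$ is
$$q_i\prod_{s=1}^tP(p_{s-1},p_s)=q_i\,\frac{\Gamma(i)}{\Gamma(o)}\prod_{s=1}^tP^*(p_s,p_{s-1}),$$
where $q_i$ is the probability of reaching $o$ from $i$ before returning to $i$. The prefactor does not depend on the path, and the last product sums to one over all such paths. Thus the reversed segment has the law of a $P^*$-chain $(X_s)$ started at $i$ and stopped at $o$. In terms of this chain,
$$Z(i)=\sum_{s=1}^{\tau_o-1}\beta^{s-1}r(X_s).$$

Substituting $r=u-\beta Qu$ and using $u(o)=0$ gives
$$Z(i)-(Qu)(i)=\sum_{s=1}^{\tau_o}\beta^{s-1}\big(u(X_s)-(Qu)(X_{s-1})\big).$$
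The summands are bounded martingale differences, and $\tau_o$ has finite mean. Hence the sum is centered, and
$$\operatorname{Var}Z(i)=\sum_{s\ge0}\beta^{2s}\sum_{j\ne o}Q^s(i,j)\,\sigma^2(j),$$
where $\sigma^2(j)$ is the variance of $u$ under $P^*(j,\cdot)$.

Since $\sigma^2(j)\le\sum_lP^*(j,l)(u(l)-u(j))^2$, we have $\sum_j\Gamma(j)\sigma^2(j)\le2\mathcal E(u)$. Reversing paths once more gives
$$\sum_{i\ne o}\Gamma(i)Q^s(i,j)=\Gamma(j)\,\mathbb P_j(\tau_o>s),$$
where the probability refers to $P$. Finally, $\sum_s\beta^{2s}\,\mathbb P_j(\tau_o>s)\le\min\{H,(1-\beta)^{-1}\}$. This proves (7). The entries of $Z$ are dependent, but only their marginal laws were used.

**(Step 2) Passing through the scales.** Condition on $\tau$. Put $\beta_s=1-\alpha_s$ and $u_s=(I-\beta_sQ)^{-1}r_s$. Since $\beta_S=0$, the output of Direction is $d=r_S=u_S$. We claim that
$$\mathbb E[d\mid\tau]=u_0,\qquad\text{and}\qquad \mathbb E[\mathcal E(d)\mid\tau]\le8\,\mathcal E(u_0)\quad\text{if }\tau\ge H/2. \tag{8}$$

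We first need a smoothing estimate. Let $0<\alpha\le1$, $\phi\in\mathcal V$ and $w=(I-(1-\alpha)Q)^{-1}\phi$. Then
$$\langle w,\phi\rangle_\Gamma=\alpha\|w\|_\Gamma^2+(1-\alpha)\mathcal E(w),$$
so $\|w\|_\Gamma\le\|\phi\|_\Gamma/\alpha$. Since $\mathcal E(w)\le2\|w\|_\Gamma^2$, the same identity yields
$$\mathcal E(w)\le2\langle w,\phi\rangle_\Gamma\le2\|\phi\|_\Gamma^2/\alpha. \tag{9}$$

Let $Z_s$ be the record used in (5). We have $(I-\beta_{s+1}Q)u_s=r_s+(\alpha_{s+1}-\alpha_s)Qu_s$, and therefore
$$u_{s+1}-u_s=(\alpha_{s+1}-\alpha_s)(I-\beta_{s+1}Q)^{-1}(Z_s-Qu_s).$$
By (7) and the strong Markov property, $(u_s)$ is a martingale. By (7) and (9),
$$\mathbb E[\mathcal E(u_{s+1}-u_s)\mid\text{past}]\le\eta_s\,\mathcal E(u_s),\qquad \eta_s=\frac{4(\alpha_{s+1}-\alpha_s)^2}{\alpha_{s+1}}\min\Big\{H,\frac1{\alpha_s}\Big\}.$$
Martingale increments are orthogonal for the quadratic form $\mathcal E(\cdot)$, so
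$$\mathbb E[\mathcal E(u_S)\mid\tau]\le\mathcal E(u_0)\prod_{s<S}(1+\eta_s).$$

If $\tau\ge H/2$, then $\eta_0=4\alpha_1H=H/(2\tau)\le1$. For $s\ge1$ we have $\alpha_{s+1}/\alpha_s=e^h$ with $h=\Lambda/(S-1)\le1$, so $\eta_s\le16\sinh^2(h/2)\le5h^2$. These $S-1$ terms sum to at most $5\Lambda^2/(S-1)\le1$. The product is thus at most $e^2<8$, which proves (8).

We also have
$$\mathbb P(\tau\ge H/2)\ge1/8. \tag{10}$$
To see this, choose $i$ with $\mathbb E_i\tau_o=H$. The inequality $\tau_o^2\le2\sum_{s<\tau_o}(\tau_o-s)$ and the Markov property give $\mathbb E_i\tau_o^2\le2H^2$. The Paley–Zygmund inequality then gives $\mathbb P_i(\tau_o\ge H/2)\ge1/8$. A sweep contains the trip from its first visit to $i$ back to $o$, so (10) follows.

**(Step 3) The solver.** Let $g=L^\dagger f$, so that $\|g\|_L=\|y-L^\dagger b\|_L$. A line search along $d$ decreases $\|g\|_L^2$ by $(d^Tf)^2/\|d\|_L^2$, read as zero when $d$ is constant.

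For $d=f$, the decrease is at least $n^{-3}\|g\|_L^2$ by (1). Hence Solve stops after finitely many sweeps, whatever the exploration and the weights. On exit,
$$\|g\|_L^2\le n^2\|f\|^2\le\zeta^2\|b\|^2/n\le\zeta^2\|L^\dagger b\|_L^2.$$
So we always have
$$\|\mathrm{Solve}(b,\zeta)-L^\dagger b\|_L\le\zeta\,\|L^\dagger b\|_L. \tag{11}$$

Now assume conditions 1–3, and let $d=\mathrm{Direction}(f)$ with $f\neq0$. By definition, $\Gamma(i)\,((I-P^*)u_0)(i)=f(i)$ for $i\ne o$. Both sides sum to zero over $V$, so the equality also holds at $o$. Thus $w^Tf=\mathcal E(u_0,w)$ for every $w$. Taking $w=u_0$, and then $w=g$ together with (3), gives
$$u_0^Tf=\mathcal E(u_0),\qquad \|g\|_L^2\le a\chi\,\mathcal E(u_0).$$

On the event $\tau\ge H/2$, the Cauchy–Schwarz inequality, (3) and (8) give
$$\mathbb E\Big[\frac{(d^Tf)^2}{\|d\|_L^2}\,\Big|\,\tau\Big]\ge\frac{\mathbb E[d^Tf\mid\tau]^2}{\mathbb E[\|d\|_L^2\mid\tau]}\ge\frac{a\,\mathcal E(u_0)}8\ge\frac{\|g\|_L^2}{8\chi}.$$
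Line searches never increase $\|g\|_L$. By (10), each iteration therefore multiplies $\|g\|_L^2$ by at most $1-1/(64\chi)$ in conditional expectation.

By (1), the stopping test is met once $\|g\|_L^2\le\zeta^2n^{-6}\|L^\dagger b\|_L^2$. Markov's inequality shows that the number $\mathcal I$ of iterations satisfies
$$\mathbb P(\mathcal I>q)\le n^6\zeta^{-2}e^{-q/(64\chi)}\qquad(q=0,1,\dots).$$
So $\mathcal I$ is stochastically dominated by $1+64\chi\,(\log(n^6\zeta^{-2})+X)$, with $X$ a standard exponential variable. Consequently,
$$\mathbb E\,e^{\mathcal I/(128\chi)}\le3n^3/\zeta. \tag{12}$$

**(Step 4) One filter.** For nonzero $x\perp\mathbf 1$, define
$$N(x)^2=x^T(L-\lambda^*I)x,\qquad \rho(x)=1-\frac{\lambda^*}{R(x)}=\frac{N(x)^2}{\|x\|_L^2},\qquad \Phi(x)=\frac{N(x)}{\|\Pi x\|_L}.$$
On $\mathbf 1^\perp$, $N$ is a seminorm bounded by $\|\cdot\|_L$. We claim that
$$K\ge5/\sqrt\gamma\ \text{ and }\ \Phi(x)\le n^3\quad\Longrightarrow\quad\Phi(\mathrm{Filter}(x,K))\le0.9\,\Phi(x). \tag{13}$$

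The argument uses only (6) and (11), which are homogeneous, so we may take $\|x\|_L=1$. For $l\ge2$, put $w_l=\lambda_l(v_l^Tx)^2$ and $\delta_l=1-\lambda^*/\lambda_l$. Each $\delta_l$ is either zero or in $[\gamma,1)$, and
$$\sum_l w_l=1,\qquad \sum_l w_l\delta_l=\rho:=\rho(x).$$

Let $W=R(x)L^\dagger$ on $\mathbf 1^\perp$, and let $\omega=1/(1-\rho)$. The eigenvalues of $W$ are $\omega(1-\delta_l)\in(0,\omega]$. Hence $W-I$ has norm at most $\omega$ for $\|\cdot\|_L$, and
$$\|(W-I)x\|_L^2=\omega^2\sum_lw_l(\delta_l-\rho)^2\le\omega^2\rho.$$

Let $U_s$ be the Chebyshev polynomials of the second kind, and put $\mu_s=U_s(\omega)$. We use these standard facts:

- On $(-1,1)$, $|U_s(t)|\le\min\{s+1,(1-t^2)^{-1/2}\}$.
- On $[1,\infty)$, $U_s(t)$ is convex and nondecreasing in $t$, and nondecreasing in $s$.
- $U_s(1)=s+1$ and $U_s'(1)=s(s+1)(s+2)/3$.
- $U_pU_q=\sum_{l=0}^{\min(p,q)}U_{p+q-2l}$.

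They imply that $U_s(W)$ has norm at most $\mu_s$. Together with $2\omega\mu_{s-1}=\mu_s+\mu_{s-2}$, they also give
$$\omega\,\mu_{s-1-p}\,\mu_p\le s\,\mu_s\qquad(0\le p<s). \tag{14}$$

*The exact filter.* We show that
$$|U_K(\omega(1-\delta_l))|\le\tfrac35\mu_K\quad\text{whenever }\delta_l\ge\max\{\gamma,\rho/2\}.$$
If $\rho\le\gamma/2$, the argument of $U_K$ lies in $[0,1-\gamma/2]$. The left side is then at most $\sqrt{2/\gamma}$, while $\mu_K\ge K+1>5/\sqrt\gamma$.

If $\rho>\gamma/2$, then $\omega-1>\gamma/2$, and convexity gives $\mu_K\ge U_K(1)(1+K^2\gamma/6)\ge5U_K(1)$. The argument of $U_K$ lies in $[0,(1+\omega)/2]$. The left side is therefore at most $(U_K(1)+\mu_K)/2\le\frac35\mu_K$.

The indices with $\delta_l<\rho/2$ contribute at most $\rho/2$ to $\sum_lw_l\delta_l$. It follows that
$$N(U_K(W)x)^2\le\Big(\frac12+\frac12\cdot\frac9{25}\Big)\rho\,\mu_K^2=0.68\,\rho\,\mu_K^2. \tag{15}$$

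*The solver errors.* By (6) and (11),
$$y_{s+1}=2Wy_s-y_{s-1}+2\phi_s,\qquad \|\phi_s\|_L\le\zeta\|(W-I)y_s\|_L.$$
Hence
$$\Delta_s:=y_s-U_s(W)x=2\sum_{p<s}U_{s-1-p}(W)\,\phi_p.$$
Let $s\le K$, and suppose that $\|\Delta_p\|_L\le\mu_p\sqrt\rho$ for all $p<s$. Then $\|\phi_p\|_L\le2\zeta\omega\mu_p\sqrt\rho$, and (14) gives
$$\|\Delta_s\|_L\le4\zeta s^2\mu_s\sqrt\rho\le\frac{\mu_s\sqrt\rho}{30n^3}.$$
Since $\Delta_0=0$, this bound holds for all $s\le K$ by induction.

We have $\sqrt\rho=\Phi(x)\|\Pi x\|_L\le n^3\|\Pi x\|_L$. With (15), we obtain
$$N(y_K)\le\big(\sqrt{0.68}+\tfrac1{30}\big)\mu_K\sqrt\rho,\qquad \|\Pi y_K\|_L\ge\tfrac{29}{30}\,\mu_K\|\Pi x\|_L.$$
Dividing the first inequality by the second proves (13).

**(Step 5) Rounds, and part (a).** Let $w_F=\|\Pi x\|_L^2/\|x\|_L^2$. Then $\Phi^2=\rho/w_F$ and $1-w_F\le\rho/\gamma$. For a Euclidean unit vector, we also have $w_F\le\|\Pi x\|^2$. Hence, for unit $x\perp\mathbf 1$,
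$$\operatorname{dist}(x,F)^2\le\rho/\gamma,\qquad \rho\le\Phi^2,\qquad \Phi^2\le2\rho\ \text{ if }\rho\le\gamma/2. \tag{16}$$

By construction, $\rho(x_k)$ never increases. Let $j_*$ be the least integer with $2^{j_*}\ge5/\sqrt\gamma$, and call the rounds with $K=2^{j_*}$ *good*. Since $0.9^J\le(nK)^{-4}$, (13) and (16) give two facts about a good round.

- **(i)** If its random vector satisfies $\Phi(\xi)\le n^3$, the round ends with $\rho\le K^{-2}\le\gamma/2$.
- **(ii)** If it starts with $\rho\le\gamma/2$, it multiplies $\rho$ by at most $2n^{-8}\le n^{-2}$.

A coordinate of a uniform unit vector in $\mathbb R^{n-1}$ lies in $[-t,t]$ with probability at most $t\sqrt n$. So $|v_2^T\xi|\ge n^{-3/2}$ with probability at least $1-1/n$, and in that case (1) gives $\Phi(\xi)\le n^3$. These events depend only on the independent vectors $\xi$, and not on the exploration.

Apply (i) to the first $q$ good rounds and (ii) to the next $q$. Outside an event of probability at most $n^{-q}$,
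$$\operatorname{dist}(x_k,F)^2\le\rho(x_k)/\gamma\le n^{-2q}\quad\text{once }2q\text{ good rounds are complete.} \tag{17}$$

If every node is visited infinitely often, every sweep ends, and by Step 3 so does every round. The Borel–Cantelli lemma and (17) give the two limits in (a). When $\lambda^*$ is simple, the sign rule prevents the estimate from switching between small neighborhoods of $v_2$ and $-v_2$, so $x_k$ converges. Under condition 1, each sweep follows a fixed irreducible chain and ends almost surely. This proves (a).

**(Step 6) Counting steps, and part (b).** From any node, the mean time to cover the graph and then reach $o$ is at most $2t_{\rm cov}$. A sweep in progress therefore ends within the next $\lceil4t_{\rm cov}\rceil\le5t_{\rm cov}$ steps with probability at least $1/2$. Comparison with a geometric variable and Jensen's inequality show that its length $\tau$ satisfies
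$$\mathbb E\big[e^{\theta\tau/(25t_{\rm cov})}\mid\text{past}\big]\le2^\theta\qquad(0\le\theta\le1). \tag{18}$$

An iteration of Solve consists of an idle sweep of length $\tau$, followed by at most
$$C\log^2(8\tau)\le C\big(\log^2t_{\rm cov}+\tau/t_{\rm cov}\big)$$
further sweeps. Take $\theta=c/\log^2t_{\rm cov}$. Apply (18) first to the further sweeps, conditionally on $\tau$, and then to $\tau$ itself. For $c$ small enough, the duration $D$ of the iteration satisfies
$$\mathbb E[e^{D/T}\mid\text{past}]\le2,\qquad T=25t_{\rm cov}/\theta=C\,t_{\rm cov}\log^2t_{\rm cov}. \tag{19}$$
The same bound holds for a single sweep.

In the first $t$ stages, $\mathrm{Round}(2^j)$ runs at most $t/(j^42^j)$ times. Each run makes at most $C2^jj\log n$ calls to Solve, and each call has $\log(3n^3/\zeta)\le Cj\log n$. Applying (12) to the calls in turn, the total number $\mathcal I_t$ of iterations satisfies
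$$\log\mathbb E\,e^{\mathcal I_t/(128\chi)}\le Ct\log^2n\sum_{j\ge1}j^{-2}.$$
Hence $\mathcal I_t\le C\chi t\log^2n$, except with probability $n^{-t}$.

The sweeps outside these iterations number $O(1)$ per call, so at most $Ct\log n$ in total. Call each iteration and each such sweep a *piece*. By (19), the first $p$ pieces last at most $2pT$ steps, except with probability $e^{-p}$. Taking $p=\lceil C\chi t\log^2n\rceil$, we find that stage $t$ is complete by step
$$C\chi\,t\,\log^2n\cdot t_{\rm cov}\log^2t_{\rm cov}, \tag{20}$$
except with probability $2n^{-t}$.

Now take $q=\lceil\log(3/\epsilon)/\log n\rceil$ and $t=2q\,j_*^4\,2^{j_*}$. The first $t$ stages contain $2q$ good rounds. The failure probabilities in (17) and (20) sum to at most $3n^{-q}\le\epsilon$. Moreover,
$$q\log n\le2\log(n/\epsilon),\qquad j_*^42^{j_*}\le C\gamma^{-1/2}\log^4(2/\gamma),\qquad t_{\rm cov}\ge n-1.$$
So (20) is at most $C\Theta\log(n/\epsilon)$, which proves the finite-time bound. The almost sure rate follows from the Borel–Cantelli lemma with $\epsilon_k=ne^{-k/(C\Theta)}$. ∎

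## IV. Sampling methods

The three samplers of [AHRC23] are reversible and move along edges, so (4) applies. Let $\mathcal R<n$ be the largest effective resistance between two nodes of $G$. The commute time identity bounds all mean hitting times by $\mathcal R/c_{\min}$. Matthews' bound states that the cover time is at most $1+\log n$ times the largest mean hitting time [LP17]. Thus
$$t_{\rm cov}\le(1+\log n)\,\mathcal R/c_{\min}.$$
In each case below, conditions 1–3 hold and $\log t_{\rm cov}=O(\log n)$.

### A. Uncontrolled Markovian sampling

For the uniform walk, $\Gamma(i)\propto\deg i$ and every conductance equals $1/(2m)$. Hence $\chi=1$ and $t_{\rm cov}=O(m\mathcal R\log n)$.

### B. Metropolis–Hastings sampling

Here $\Gamma$ is uniform, and the edge $ij$ has conductance $1/(n\max\{\deg i,\deg j\})$. Hence $\chi\le\deg_{\max}/\deg_{\min}$ and $t_{\rm cov}=O(n\deg_{\max}\mathcal R\log n)$. The guarantee is therefore weaker on graphs with very uneven degrees.

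### C. Gibbs sampling

Let $\Psi(i,x)=-(\deg i)^{-1}\sum_{j\sim i}(x(i)-x(j))^2$. The walker moves from $i$ to a neighbor $j$ with probability $(\deg i)^{-1}e^{-[\Psi(j,x)-\Psi(i,x)]_+}$, and otherwise stays at $i$.

Detailed balance gives $\Gamma_x(i)\propto(\deg i)\,e^{-\Psi(i,x)}$, which is locally computable. The conductances are proportional to $e^{-\max\{\Psi(i,x),\Psi(j,x)\}}$. For a unit vector $x$ we have $-2\le\Psi\le0$. Therefore $\chi\le e^2$ and $c_{\min}\ge1/(2e^2m)$, so $t_{\rm cov}=O(m\mathcal R\log n)$.

Cases A and C give the bound stated in the abstract.

## V. Analytical illustrations

### A. A planar grid

The $s\times2s$ grid, with $s\ge2$ and $n=2s^2$, has $\lambda^*=4\sin^2(\pi/4s)$ and $\lambda'=4\sin^2(\pi/2s)$, so $\gamma\ge1/2$. It also has $\mathcal R=O(\log n)$ [LP17]. Under uniform or Gibbs sampling, Theorem 1 gives
$$O\big(n\log^5n\,\log(n/\epsilon)\big)\ \text{steps}.$$
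Here $\lambda_n/(\lambda_3-\lambda_2)$ is of order $n$. The classical Lanczos bound thus amounts to order $n^{3/2}\log(n/\epsilon)$ row observations, even if no visit is wasted.

### B. A lower bound for all algorithms

**Proposition 2.** *Let $G_0$ have $n_0$ nodes, $m_0$ edges and $\lambda_2(G_0)\ge1/2$. Let $\ell$ be an integer with $100\le\ell\le n_0/20$. There are two graphs on the same $n=n_0+2\ell$ nodes, and a starting node, such that the following hold for the uniform walk.*

- *Both graphs have a simple Fiedler value, $\gamma\ge1/2$ and $t_{\rm cov}\le Cm_0\ell\log n$.*
- *Any unit vector $\hat x$ computed from the first $\lfloor m_0\ell/2\rfloor$ steps, with unlimited memory, satisfies $\operatorname{dist}(\hat x,F)\ge c$ with probability at least $3/8$ on one of the two graphs.*

*Proof.* Put $M=2\ell$. Form $G$ by joining the end $p_M$ of a new path $p_1,\dots,p_M$ to a node $p_{M+1}$ of $G_0$. Form $G'$ from $G$ by reversing the labels of $p_1,\dots,p_\ell$. Resistances in $G_0$ are at most $2/\lambda_2(G_0)\le4$, so $\mathcal R\le M+4$. This gives the bound on the cover time.

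*The gap.* Consider the vector equal to $\cos\frac{(2j-1)\pi}{4M+2}$ at $p_j$ and to zero on $G_0$. Its Rayleigh quotient is at most $\pi^2/(4M^2)$. Centering it keeps at least a fraction $1-M/n$ of its squared norm, so $\lambda_2\le3/M^2$. Deleting the edge $p_Mp_{M+1}$ shows that
$$\lambda_3\ge\min\{1/2,\ 4\sin^2(\pi/2M)\}\ge8/M^2.$$

*The Fiedler vectors.* Let $v$ be a unit Fiedler vector of $G$. The eigenvalue equation on the path gives
$$v(p_j)=A\cos\big((j-\tfrac12)\theta\big)\quad(j\le M+1),\qquad 4\sin^2(\theta/2)=\lambda_2,\quad 0<\theta\le2/M.$$
Let $\bar v$ be the mean of $v$ on $G_0$. Since $v\perp\mathbf 1$, we have $|\bar v|\le\sqrt M/n_0$. Since $\lambda_2(G_0)\ge1/2$, we have $\sum_{G_0}(v-\bar v)^2\le2\lambda_2$. So the path carries at least half of $\|v\|^2$, and $A^2\ge1/(2M)$. Moreover,
$$v(p_{M+1})^2\le\frac{2M}{n_0^2}+\frac{12}{M^2}<\frac1{8M}\le\frac{A^2}4.$$
This forces $(M+\frac12)\theta>\pi/3$, and hence $\ell\theta\in[1/2,1]$.

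The relabeled vector $v'$ is a Fiedler vector of $G'$. For $j\le\ell/4$,
$$v(p_j)/A\ge\cos(\ell\theta/4),\qquad 0<v'(p_j)/A\le\cos(3\ell\theta/4).$$
Summing over these $j$ gives $\|v\pm v'\|\ge c$. After decreasing $c$, no unit vector is within $c$ of both Fiedler lines.

*The observations.* Couple the two walks so that their observations agree until $p_{\ell+1}$ is reached. Start from the stationary law conditioned on $G_0$. At any given time, the walk is at $p_{M+1}$ with probability at most $\deg(p_{M+1})/(2m_0)$. From there, it reaches $p_{\ell+1}$ before returning with probability $1/(\ell\deg(p_{M+1}))$.

The walk therefore reaches $p_{\ell+1}$ within $m_0\ell/2$ steps with probability at most $1/4$. The same holds for some fixed starting node. On the complementary event, $\hat x$ is the same for both graphs and is wrong for at least one of them. ∎

On these graphs, every algorithm needs $c\,t_{\rm cov}/\log n$ steps to reach a small fixed error, and Theorem 1 uses $O(t_{\rm cov}\log^4n)$. The graph $G_0$ may be a bounded-degree expander or a clique, so the family includes cover times from nearly linear to cubic in $n$.

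## VI. Conclusions and perspectives

The trajectory that reveals a network can also precondition its Laplacian. When the relative gap is bounded below, the uniform and Gibbs walks learn the Fiedler vector to a fixed accuracy in a polylogarithmic number of cover times, with constant memory per node. The error then decays exponentially.

These results concern the algorithm of Section III, and give no upper bound for recursion (2). They assume a static graph and exact arithmetic. We have not optimized the logarithmic factors, and Proposition 2 does not address the dependence on $\gamma$ or $\epsilon$. It remains open whether a local algorithm can avoid the factor $\chi$, which matters for Metropolis–Hastings sampling on irregular graphs and for strongly nonreversible walks.
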